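# Agnostic Reinforcement Learning with Few Checkpoints: An Infinite Hierarchy of Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

With a local simulator, the sample complexity of agnostic policy learning is linear in the spanning capacity $C$ of the policy class, however large the state space. Such a simulator must keep a saved copy of every state to which the learner may return. We ask what is achievable when only $k$ copies, or *checkpoints*, can be kept at a time.

For guarantees that do not depend on the size of the state space, we show that the worst-case dependence on the capacity is $C^{(\log C)^{\Theta(1/k)}}$. Thus no fixed number of checkpoints recovers polynomial sample complexity, and infinitely many superpolynomially separated protocols lie between online interaction and the local simulator. The upper bound rests on a recursive decomposition that applies to every class of bounded spanning capacity.

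## 1 Introduction

In agnostic policy learning, a learner must compete with the best policy in a class $\Pi$ without assumptions on the environment. Li's thesis [Li25], building on [JLR+23], shows that the difficulty depends on how the environment is accessed. With a local simulator, which can return to any previously seen state, the sample complexity is governed by the spanning capacity $\mathfrak C(\Pi)$. With online interaction it can be superpolynomial in $\mathfrak C(\Pi)$. The worst-case online rate was recently determined in [LLS+26].

Local simulators are implemented by saving copies of the environment. The trajectory tree algorithm behind the positive result can be run layer by layer with $2\mathfrak C(\Pi)$ copies. On the other hand, a single copy defeats the hard online instances of [Li25], since it lets the learner retry one combination lock as often as it likes. This suggests our central question:

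> *How many saved states does a learner need to obtain the benefit of a simulator?*

Write $C$ for a bound on the spanning capacity and $c=\log C$. Logarithms are base 2. We prove two main results.

1. **Lower bound (Theorem 1).** For every fixed $k$, learning with $k$ checkpoints can require $C^{\Omega(c^{1/(2k+2)}/\log c)}$ samples, even at constant accuracy.
2. **Upper bound (Theorem 2).** With $k\ge1$ checkpoints, $C^{O(kc^{1/k})}$ samples suffice for every class, up to a fixed polynomial in the horizon, the inverse accuracy and $\log|\Pi|$.

The bounds leave a gap of about a factor of two in the power of $c$. Table 1 compares them with the known endpoints.

| Protocol | Samples when $\mathfrak C(\Pi)\le H$ | Capacity up to which $\mathrm{poly}(H)$ samples suffice |
|---|---|---|
| Online RL [LLS+26] | $H^{\Theta(\log H/\log\log H)}$ | $(\log H)^{O(1)}$ |
| **$k$ checkpoints (Corollary 3)** | $H^{(\log H)^{\Theta(1/k)}}$ | $2^{(\log H)^{1-\Theta(1/k)}}$ |
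| Local simulator [Li25] | $H^{\Theta(1)}$ | $H^{O(1)}$ |

*Table 1: Worst-case rates for horizon $H$, binary actions, $|\Pi|\le 2^H$, constant accuracy and confidence, and fixed $k\ge1$.*

## 2 Background and Problem Setup

**MDP Notation.** An MDP has a finite layered state space $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$, a finite action set, and an unknown initial distribution, transitions and rewards. The total reward of an episode lies in $[0,1]$. The learner knows $\mathcal X$ and a finite class $\Pi$ of deterministic policies. We write $V^\pi$ for the value of $\pi$. A *pair* means a state-action pair.

**Definition 1** (Spanning Capacity [JLR+23]). $\mathfrak C(\Pi)$ is the maximum, over deterministic MDPs on $\mathcal X$ and layers $h$, of the number of distinct pairs that the policies of $\Pi$ visit in layer $h$.

**Definition 2** (Checkpoint Simulator). A simulator with $k$ checkpoints holds a current state and $k$ slots. It accepts four commands.

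- *Restart:* draw the current state from the initial distribution.
- *Step:* play an action, receive a reward, and move to the next state.
- *Save:* copy the current state into a slot.
- *Load:* copy a slot into the current state.

A *sample* is one restart or step. The learner sees and may remember all states and rewards, but knowing a state does not let it go there. Up to a factor of $H$ in counting samples, $k=0$ is online RL and $k=\infty$ is the local simulator.

A learner is *$(\varepsilon,\delta)$-PAC with $n$ samples* if, on every MDP, it uses at most $n$ samples and with probability at least $1-\delta$ returns $\hat\pi$ with $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$. Following [Li25], we seek bounds with no dependence on $|\mathcal X|$ and do not restrict computation.

## 3 No Fixed Number of Checkpoints is Sufficient

**Theorem 1** (Lower Bound). *There is an absolute constant $a>0$ such that the following holds for every sufficiently large $C$ and every $k\ge0$ with $k+1\le\frac14\log c$. Some binary-action class $\Pi$ has $\mathfrak C(\Pi)\le C$, horizon $H\le c^{3k+3}$ and $\log|\Pi|\le c^2$, and every $(1/8,1/8)$-PAC learner for it with $k$ checkpoints needs at least*
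$$C^{\,a\,c^{1/(2k+2)}/((k+1)\log c)}\quad\text{samples.}$$

The proof is in Section 6.1. Two remarks clarify its scope.

- The learner may be randomized and may return a policy outside $\Pi$. In the hard instances, some policy in $\Pi$ has value 1.
- The state space is very large, with $\log|\mathcal X|\ge|\Pi|$. The theorem concerns guarantees free of $|\mathcal X|$, like all those in Table 1.

**Key Ideas for Theorem 1.** The MDP consists of $k+1$ levels of nested *gadgets*. Each gadget is drawn from a huge pool, so once the learner leaves it without a checkpoint, it is gone. A gadget has a sequence of stages. In each stage a policy selects a port, which leads to a child gadget.

Policies collect bits at the bottom level, and for one hidden policy the parity of these bits always earns the reward. The bits are secret-shared: learning a policy's parity in a gadget requires learning its parity in every stage. Choosing one port per stage serves only a few policies. To serve more, the learner must keep a checkpoint in the gadget while exploring a child. This happens at all $k+1$ levels simultaneously.

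## 4 More Checkpoints Give Smaller Exponents

**Theorem 2** (Upper Bound). *Let $C\ge4$ be an integer, $1\le k\le\log c$, and $\varepsilon,\delta\in(0,1)$. Every class with $\mathfrak C(\Pi)\le C$ has an $(\varepsilon,\delta)$-PAC learner that uses $k$ checkpoints and*
$$C^{O(kc^{1/k})}\cdot\frac{H^4}{\varepsilon^4}\log^2\frac{2|\Pi|}{\delta}\quad\text{samples.}$$
*The implied constant is absolute. With probability at least $1-\delta$, the learner estimates every $V^\pi$, $\pi\in\Pi$, to within $\varepsilon/2$.*

In particular, $\lfloor\log\log C\rfloor$ checkpoints give a dependence of $C^{O(\log\log C)}$. We can pad the class of Theorem 1 with single-state layers where all policies agree. Substituting into the two theorems then gives the following.

**Corollary 3.** *Consider binary-action classes with horizon $H$ and $|\Pi|\le2^H$, and take $\varepsilon=\delta=1/8$. Let $\mathsf N_k(H)$ be the worst-case sample complexity with $k$ checkpoints when $\mathfrak C(\Pi)\le H$.*

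1. *For fixed $k\ge1$, we have $\mathsf N_k(H)=H^{(\log H)^\alpha}$ with $\frac1{2k+2}-o(1)\le\alpha\le\frac1k+o(1)$. Hence $\mathsf N_k$ exceeds every polynomial in $\mathsf N_{2k+3}$.*
2. *$\mathsf N_k(H)\le H^{(\log\log H)^{O(1)}}$ if and only if $k=\Omega(\log\log H/\log\log\log H)$.*
3. *For fixed $k\ge1$, $\mathrm{poly}(H)$ samples suffice whenever $\log\mathfrak C(\Pi)\le(\log H)^{1-1/(k+1)}$. This fails if the exponent is raised to $1-1/(2k+4)$.*

The rest of this section describes the algorithm. Proofs are in Section 6.2.

### 4.1 Key Tool: Read-Once Capacity

A *pattern* is a set of pairs in distinct layers. A *family* $\mathcal R$ is a nonempty collection of patterns closed under taking subsets. We call $(x,a)$ a *pair of* $\mathcal R$ if $\{(x,a)\}\in\mathcal R$. Two operations produce subfamilies.

- For a set $F$ of pairs, $\mathcal R-F$ consists of the patterns of $\mathcal R$ disjoint from $F$.
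- For $\sigma\in\mathcal R$, the family $\mathcal R/\sigma$ consists of the patterns $\sigma'$ that lie entirely after $\sigma$ and satisfy $\sigma\cup\sigma'\in\mathcal R$.

**Definition 3** (Read-Once Capacity). A *read-once tree* for $\mathcal R$ is a rooted tree with the following properties.

- Internal nodes carry pairwise distinct states, whose layers increase along each path.
- The edges leaving a node carry distinct actions.
- The pairs along each root-to-leaf path form a pattern in $\mathcal R$.

Let $\operatorname{cap}(\mathcal R)\ge1$ be the largest number of leaves of such a tree.

Call a layer *narrow* if it has at most $C$ states, and *wide* otherwise. Let $\mathcal R_\Pi$ consist of the patterns that agree with some policy in $\Pi$ and lie within one interval of consecutive wide layers, together with $\emptyset$. Let $T_\Pi$ be the set of pairs $(x,\pi(x))$ with $\pi\in\Pi$ and $x$ in a narrow layer.

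**Lemma 4.** *$\operatorname{cap}(\mathcal R_\Pi)\le C$ and $|T_\Pi|\le HC^2$.*

The next lemma drives the recursion. Every family has a core of small capacity. Once a pattern leaves the core, deleting a few exceptional pairs reduces the capacity of what can follow.

**Lemma 5** (Core Lemma). *Let $\operatorname{cap}(\mathcal Q)=n$ and $w>1$. There is a family $\mathcal Q'\subseteq\mathcal Q$ with $\operatorname{cap}(\mathcal Q')<w$ such that, for every $\sigma\in\mathcal Q\setminus\mathcal Q'$, some set $F(\sigma)$ of at most $n^2$ pairs of $\mathcal Q$ satisfies*
$$\operatorname{cap}\big(\mathcal Q/\sigma-F(\sigma)\big)\le n/w.$$

### 4.2 Parsing Trajectories

Choose integers $p_1,\dots,p_k\in[2,2c^{1/k}]$ with $c<p_1\cdots p_k\le2c$. To obtain them, start from all twos and increment the smallest until the product exceeds $c$. Put $w_0=2$ and $w_j=w_{j-1}^{p_j}$, so that $w_k>C$.

Append to every trajectory a terminal pair that belongs to no family. Tag each state with the reward received on entering it. The following deterministic procedure reads a trajectory one pair at a time and ignores the tags.

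> **Algorithm 1: $\mathsf{Parse}_j(\mathcal R)$, for $\operatorname{cap}(\mathcal R)<w_j$.**
>
> If $j=0$, read pairs until the set of pairs read leaves $\mathcal R$, and return that set.
>
> Otherwise, start with $\sigma=\emptyset$ and an empty *table* $T$, and repeat the following *phase*.
> 1. Set $\mathcal Q=\mathcal R/\sigma-T$. Obtain $\mathcal Q'$ and $F(\cdot)$ from Lemma 5 with $w=w_{j-1}$.
> 2. Call $\mathsf{Parse}_{j-1}(\mathcal Q')$ repeatedly on the unread input, until a call returns a pattern $\sigma'$ whose last pair is outside $T$. Discard the earlier results.
> 3. If $\sigma'\notin\mathcal Q$, return $\sigma\cup\sigma'$. Otherwise add $\sigma'$ to $\sigma$ and $F(\sigma')$ to $T$.

The part of the trajectory read by a call is its *run*. The runs in step 2 are the *excursions* of the phase. An excursion's *entry* is $\star$ if it is the first in its phase. Otherwise its entry is the pair of $T$ that ended the previous excursion.

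At level 0 the capacity is 1, so at each step at most one action keeps the pattern in the family. We call it the *default* action. Every run ends with a level-0 call, which we call its *final walk*.

Suppose the last excursion of a phase has final walk $(x_1,a_1),\dots,(x_t,a_t)$. It returns these pairs together with an earlier pattern $\sigma_0$. An *exit* is a pair $(x_s,a)$, with $a$ not the default at step $s$, such that
$$\sigma_0\cup\{(x_1,a_1),\dots,(x_{s-1},a_{s-1}),(x_s,a)\}\in\mathcal Q.$$
Number the exits by $s$ and then by action. This numbering can be computed during the walk. If another phase follows, then $(x_t,a_t)$ is an exit.

The *code* of a run is defined recursively and is empty at level 0. At level $j\ge1$, it lists three things for each phase:

- the index in $\{\star\}\cup T$ of the last excursion's entry;
- the code of that excursion;
- the number of the exit taken, unless this is the last phase.

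Define $K_0=1$ and $K_j=(w_j^5K_{j-1})^{p_j}$.

**Lemma 6** (Short Codes). *There are at most $K_j$ codes at level $j$, and $\log K_k\le20kc^{1+1/k}$. On a trajectory of any $\pi\in\Pi$, the call $\mathsf{Parse}_k(\mathcal R_\Pi)$ stops exactly at the first pair that is terminal or lies in $T_\Pi$.*

We add invalid codes so that level $j$ has exactly $K_j$ of them.

### 4.3 The Replay Algorithm

The learner guesses a code and produces, for all policies at once, the runs having that code. The discarded excursions need not be guessed. They are sampled separately and joined at table pairs.

A *jump to $\star$* loads the phase's starting state. A *jump to $(z,a)\in T$* moves to $z$ and plays $a$. For now, assume that jumps are always possible. Let $\Lambda$ be an integer to be chosen later.

> **Algorithm 2: $\mathsf{Replay}_j(\mathcal R,\gamma)$, started at the current state.**
>
> If $j=0$, play default actions until none exists. Give each $\pi$ this walk up to the first state where its action is not the default, ending with that action.
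>
> Otherwise, start with $\sigma=T=\emptyset$. For each phase listed in $\gamma$, with entry $e$, subcode $\gamma'$ and exit number $i$, compute $\mathcal Q,\mathcal Q'$ as in Algorithm 1 and do the following.
> 1. Save the current state in slot $j$.
> 2. For every $e'\in\{\star\}\cup T$, perform $\Lambda K_{j-1}$ independent *trials*. A trial jumps to $e'$ and calls $\mathsf{Replay}_{j-1}(\mathcal Q',\cdot)$ with a uniformly random code. Each policy keeps the first run it is given at each entry.
> 3. Form the *chain* of each $\pi$. It starts with the kept run at $\star$, and whenever a run ends at a pair of $T$, it continues with the kept run at that pair. Reject $\pi$ unless its chain arrives at $e$. Every chain arrives at $\star$.
> 4. Jump to $e$ and call $\mathsf{Replay}_{j-1}(\mathcal Q',\gamma')$.
>    - If another phase follows, stop the final walk at exit $i$ and play that exit. Reject each $\pi$ that is not given a run ending with this exit. Update $\sigma,T$ as in Algorithm 1.
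>    - In the last phase, reject $\pi$ unless it is given a run whose last pair is outside $T$ and whose returned pattern is outside $\mathcal Q$.
> 5. Append to each surviving policy's output its chain up to the arrival at $e$, followed by its run from step 4.
>
> If the code, entry or exit is invalid, reject every policy. Stop once all policies are rejected.

To simulate whole episodes, perform the trials of step 2 at level $k+1$, with $\mathcal Q'=\mathcal R_\Pi$ and $T=T_\Pi$, and output the chains. At this level a restart replaces loading, so only slots $1,\dots,k$ are used. By Lemma 6, each chain is a complete trajectory. We call this procedure $\mathsf{Simulate}$.

It remains to implement a jump to $(z,a)$. We repeatedly load the phase's starting state and run a random policy until it hits $z$. This can fail, but the failures are visible and matter to few policies on average. Repeating the procedure on the affected policies evaluates the entire class.

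## 5 Open Problem: The Exact Price of a Checkpoint

**Question 1.** For fixed $k$, where between $1/(2k+2)$ and $1/k$ is the correct power of $\log C$?

Algorithm 1 encodes every trajectory of every policy, including extremely unlikely ones. An improved algorithm might save by ignoring those.

**Question 2.** Do $\mathrm{polylog}(C)$ checkpoints suffice for sample complexity polynomial in $C$ and independent of $|\mathcal X|$?

Theorem 1 shows that $\Omega(\log\log C/\log\log\log C)$ checkpoints are necessary. The dependence in Theorem 2 never falls below $C^{O(\log\log C)}$.

## 6 Deferred Proofs

### 6.1 Proof of Theorem 1

**Parameters.** Let $r=k+1$ and $\beta=\lceil2\log^2c\rceil$. Set
$$g=\Big\lfloor\Big(\frac{c}{10r\beta}\Big)^{1/(2r)}\Big\rfloor,\qquad b=\Big\lfloor\frac{c}{10rg^{2r}}\Big\rfloor,\qquad b_j=bg^{2r-j}\quad(0\le j\le2r),$$
$$S=gb_0,\qquad N=2^S,\qquad D=7rS,\qquad \ell_j=2S/b_j\quad(0\le j<2r).$$
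Since $4^r\le\sqrt c$, for large $c$ we have $2\le g\le\sqrt c$ and $b\ge\beta$. Also $c/(20r)\le b_0\le c/(10r)$ and $\ell_j\le S\le c^{3/2}/10$. Finally, $(10r\beta)^{1/(2r)}\le\sqrt{10\beta}$, which gives
$$S=\Omega\Big(\frac{c^{1+1/(2r)}}{r\log c}\Big).\tag{1}$$

**The Gadgets.** We build a forest of *forks* of depths $0,\dots,2r-1$. A fork $\phi$ of depth $j$ has one *branch* $(\phi,u)$, also of depth $j$, for each $u\in\{0,1\}^{b_j}$.

- Forks of even depth are *gadgets*, and their branches are *bodies*. A body of depth $j$ has $\ell_{j+1}$ child forks.
- Forks of odd depth are *stages*, and their branches are *ports*. Ports of depth $2r-1$ are *leaves*. Every other port has $N^2$ child forks.
- There are $N^2$ gadgets of depth 0, called *top gadgets*.

There are at most $N^{6r}$ branches of each depth. Each fork $\phi$ of depth $j$ has a function $h_\phi:[N]\to\{0,1\}^{b_j}$. We say that $y\in[N]$ *belongs to* $(\phi,u)$ if $h_\phi(y)=u$.

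**Lemma 7.** *The functions can be chosen so that, for every $j$, any $\ell_j$ distinct branches of depth $j$ have fewer than $D$ common members.*

*Proof.* Choose all function values independently and uniformly. Distinct branches of one fork are disjoint. For branches of $\ell_j$ distinct forks, a given $y$ belongs to all of them with probability $2^{-b_j\ell_j}=N^{-2}$. A union bound over depths, branches and sets of $D$ members bounds the failure probability by $2r\cdot N^{6rS}N^DN^{-2D}<1$. ∎

**The MDPs.** An instance is specified by a bit $\theta_\phi$ for each top gadget and a vector $\theta_e\in\{0,1\}^N$ for each port. Only the vectors at leaves affect the dynamics.

An episode draws a uniformly random top gadget and traverses it, carrying a bit $\kappa$ that is initially 0. To traverse a fork of depth $j$, the agent plays $b_j$ actions, which spell out a branch. Meanwhile the state records the fork, the actions played so far in it, and $\kappa$. What follows depends on the branch.

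- At a body, the agent traverses all its stages in order.
- At a port that is not a leaf, it traverses one uniformly random child gadget.
- At a leaf $e$, it visits the state $(e,\theta_e,\kappa)$. The action played there is added to $\kappa$ modulo 2.

After the top gadget $\phi$ is finished, a last state $(\phi,\kappa)$ pays $\mathbb 1\{\kappa=\theta_\phi\}$. All other rewards are zero.

A fork determines its ancestors, so these dynamics are Markov and layered. We include in $\mathcal X$ the states $(e,f,\kappa)$ for all $f\in\{0,1\}^N$, so that $\mathcal X$ does not depend on $\theta$. Each depth multiplies the traversal length by at most $2S$. Therefore
$$H\le(2S)^{2r}+1\le c^{3r},\qquad\max\{3H^2,D\}\le2^b.\tag{2}$$

**The Policy Class.** The *owner* of a fork's state is the fork's parent branch. The owner of $(e,f,\kappa)$ is $e$. For $y\in[N]$, define $\pi_y$ as follows.

- It plays 0 at last states and at states whose owner does not contain $y$.
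- At the remaining states of a fork $\phi$, it plays the next bit of $h_\phi(y)$.
- At the remaining states $(e,f,\kappa)$, it plays $f(y)$.

Let $\Pi=\{\pi_y:y\in[N]\}$, so $\log|\Pi|\le S\le c^2$.

**Lemma 8.** $\mathfrak C(\Pi)\le C$.

*Proof.* Fix any deterministic MDP on $\mathcal X$ and a layer $h$. We encode the pair that $\pi_y$ visits in layer $h$, using its trajectory up to that layer. We use two facts about a branch of depth $j$. If it is a body, it owns at most $2H2^{b_{j+1}}$ states. If it is a port, its states lie in a window of at most $b_{j+1}$ consecutive layers.

Record the actions in the first $b_0$ layers. Then scan for the next action equal to 1, record its layer, and let $e$ be the owner of the state there. Necessarily $y$ belongs to $e$.

- If $e$ is a body, record the last state owned by $e$ at which the trajectory plays 1. Resume after that state.
- If $e$ is a port, record the actions until the end of its window. Resume after the window.

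No branch is recorded twice. Stop on passing layer $h$, or as soon as $\ell_j$ branches of some depth $j$ have been recorded. In the latter case, also record the index of $y$ among their fewer than $D$ common members.

A decoder who knows the MDP plays 0 until the next recorded layer, identifies the owner there, and applies the record. It thus recovers either the pair in layer $h$ or $y$ itself.

For depth $j$ there are at most $\ell_j$ records, each with at most $2H^22^{b_{j+1}}$ values. By (2), the number of encodings is at most
$$D\,2^{b_0}\prod_{j<2r}\big(3H^22^{b_{j+1}}\big)^{\ell_j}\le2^{2b_0}\prod_{j<2r}2^{2b_{j+1}\ell_j}=2^{(2+8r)b_0}\le C.\qquad∎$$

**Planted and Null Distributions.** For a gadget $\phi$ and $y\in[N]$, let $\psi_1,\psi_2,\dots$ be the stages of the body $(\phi,h_\phi(y))$. Put $e_t(\phi,y)=(\psi_t,h_{\psi_t}(y))$. Consider the following linear equation over $\mathbb F_2$:
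$$E(\phi,y):\qquad\sum_t\theta_{e_t(\phi,y)}(y)=\begin{cases}\theta_\phi&\text{if $\phi$ is a top gadget,}\\ \theta_e(y)&\text{if $\phi$ is a child of the port $e$.}\end{cases}$$

The *null* distribution is uniform over the solutions of $E(\phi,y)$ for all $y$ and all gadgets $\phi$ that are not top gadgets. The *$y$-planted* distribution also imposes $E(\phi,y)$ for every top gadget, for this one $y$.

Under the $y$-planted distribution, $V^{\pi_y}=1$. Indeed, $\pi_y$ enters only branches containing $y$, and summing the equations of the gadgets it traverses gives $\kappa=\theta_\phi$. Under the null distribution, the bits $\theta_\phi$ are uniform and independent of everything else.

**What $k$ Checkpoints Can Reveal.** Consider a transcript with at most $n$ samples. Call it *fresh* if no gadget is drawn twice.

The *items* of a stage are the child gadgets of its ports, or the ports themselves if they are leaves. A state is *inside* a gadget or leaf if it occurs during a traversal of it, including its descendants. If some item of a stage has been visited, the stage's *last port* is the port of the item visited most recently.

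Call $y$ *exposed* if there is a body such that every stage has a last port and $y$ belongs to all of them. At most $n$ bodies are entered, so Lemma 7 shows that at most $nD$ indices are exposed.

A leaf is *$y$-complete* if it was visited. A gadget $\phi$ is *$y$-complete* if each port $e_t(\phi,y)$ is a visited leaf or has a $y$-complete child.

**Lemma 9** (Pebbling). *In a fresh transcript with $k$ checkpoints, if $y$ is not exposed then no top gadget is $y$-complete.*

*Proof.* Give leaves height 0 and gadgets of depth $2(r-i)$ height $i$. We claim that for every $y$-complete leaf or gadget of height $i$, there is a moment when the current state and the contents of $i$ slots are inside it. Top gadgets have height $k+1$, so the claim proves the lemma.

The claim is immediate for leaves. Let $\phi$ be $y$-complete of height $i\ge1$. Since $y$ is not exposed, some $e_t(\phi,y)$ is not the last port of its stage. Choose a $y$-complete item $v$ at that port, and take the moment supplied by induction for $v$.

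After this moment, the learner visits another item $v'$ of the same stage. The visited state descends by steps either from a later restart or from a state held at this moment.

- It cannot descend from a later restart or a state outside $\phi$, since $\phi$ would be drawn again.
- It cannot descend from a state inside $v$, since leaving $v$ finishes the stage.

Hence some slot holds a state inside $\phi$ but outside $v$. This is in addition to the $i-1$ slots inside $v$. ∎

Let $\mathbb P_0$ and $\mathbb P_y$ be the transcript laws under the null and $y$-planted distributions.

**Lemma 10.** *A fresh transcript in which $y$ is not exposed has the same probability under $\mathbb P_0$ and $\mathbb P_y$.*

*Proof.* The transcript reveals a set $O$ of coordinates of $\theta$: the vectors of visited leaves and the bits of top gadgets whose reward was observed. Its probability is the probability of these coordinate values, times a factor common to both distributions.

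Both distributions are uniform on linear subspaces. It therefore suffices to show that the two subspaces have the same projection onto $O$.

Suppose they do not. Then some linear form supported on $O$ vanishes on the planted subspace but not on the null subspace. This form is the sum of a set $\mathcal E$ of equations defining the planted subspace, and $\mathcal E$ contains $E(\phi,y)$ for some top gadget.

Take any $E(\phi,y)\in\mathcal E$ and any port $e=e_t(\phi,y)$. The only other equations containing $\theta_e(y)$ are $E(\phi',y)$ for children $\phi'$ of $e$.

- If $e$ is a leaf, this variable cannot cancel, so $e$ was visited.
- Otherwise the variable is outside $O$ and must cancel, so $\mathcal E$ contains such a child equation.

By induction on height, every $\phi$ with $E(\phi,y)\in\mathcal E$ is $y$-complete. This contradicts Lemma 9. ∎

**Putting It Together.** After the learner finishes, run its output policy for one test episode. Let $n$ count all samples, including this episode, and suppose $n\le N/(8D)$.

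A transcript fails to be fresh with probability at most $n^2/N^2$. By Lemma 10,
$$\frac1N\sum_y\mathrm{TV}(\mathbb P_0,\mathbb P_y)\le\frac{n^2}{N^2}+\frac{nD}{N}\le\frac1{64}+\frac18.$$

Under $\mathbb P_0$, the test reward is a fair bit whenever its top gadget is new. Its mean is thus at most $1/2+1/64$. For some $y$, its mean under $\mathbb P_y$ is therefore less than $3/4$. However, the PAC guarantee and $V^{\pi_y}=1$ make this mean at least $(7/8)^2>3/4$, a contradiction.

The learner consequently needs more than $N/(8D)-H-1$ samples. By (2) and $b\le S/8$, this is at least $2^{S/2}$. Equation (1) completes the proof. ∎

### 6.2 Proof of Theorem 2

**Proof of Lemma 4.** A deterministic MDP can route all policies to any given state. Hence $\Pi$ uses at most $C$ actions at each state, and $|T_\Pi|\le HC^2$.

Suppose $\mathcal R_\Pi$ has a read-once tree with more than $C$ leaves, and prune it to $C+1$ leaves. All its nodes lie in one interval of wide layers. We construct a deterministic MDP that first routes every policy to the root.

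At most $C+1$ branches of the tree enter each later layer of the interval. Assign each branch its next node if that node lies in this layer, and an unused state otherwise. This is possible because node states are distinct and the layer has at least $C+1$ states. At nodes, transitions follow the tree. At the other assigned states, every action continues along the same branch.

Choose a policy agreeing with each leaf. These policies visit $C+1$ distinct pairs in the last layer containing a node, contradicting $\mathfrak C(\Pi)\le C$. ∎

**Proof of Lemma 5.** Let $\mathcal Q'$ consist of $\emptyset$ and all $\sigma\in\mathcal Q$ such that
$$\operatorname{cap}(\mathcal Q/\sigma-F)>n/w\quad\text{for every set $F$ of at most $n^2$ pairs of $\mathcal Q$.}$$
This is a family, since shrinking $\sigma$ can only enlarge $\mathcal Q/\sigma$. The sets $F(\sigma)$ exist by definition. It remains to bound $\operatorname{cap}(\mathcal Q')$.

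Families are closed under subsets, so we may contract nodes with one child. Every tree for $\mathcal Q$ then uses fewer than $n$ states. Each state occurs in at most $n$ pairs of $\mathcal Q$, as a one-node tree shows.

Suppose a tree for $\mathcal Q'$ has $m\ge w$ leaves. Their patterns are nonempty, since $m>1$. Process the leaves in turn. At a leaf with pattern $\sigma$, let $F$ contain all pairs of $\mathcal Q$ whose state occurs in the current tree. Then $|F|\le n^2$, so we can graft onto this leaf a tree for $\mathcal Q/\sigma-F$ with more than $n/w$ leaves.

Each graft leaves a read-once tree for $\mathcal Q$. The final tree has more than $mn/w\ge n$ leaves, a contradiction. ∎

**Proof of Lemma 6.** By induction on $j$, the pattern returned by $\mathsf{Parse}_j(\mathcal R)$ ends with the last pair read, lies outside $\mathcal R$, and lies in $\mathcal R$ once that pair is removed. Indeed, the pattern $\sigma'$ in step 3 avoids $T$: its last pair does by step 2, and the rest lies in $\mathcal Q'\subseteq\mathcal Q$. Thus $\sigma'\in\mathcal Q$ exactly when $\sigma\cup\sigma'\in\mathcal R$.

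If another phase follows, then $\sigma'\in\mathcal Q\setminus\mathcal Q'$, and the next family is $\mathcal Q/\sigma'-F(\sigma')$. The capacity starts below $w_{j-1}^{p_j}$, falls by a factor of at least $w_{j-1}$ per phase, and is always at least 1. So there are at most $p_j$ phases. Each has at most $1+(p_j-1)w_j^2\le w_j^3$ entries.

Next consider the exits of a final walk. Join the states carrying exits by their default actions, and attach each exit as a leaf. This is a read-once tree for $\mathcal Q$, so there are fewer than $w_j$ exits. The number of codes is therefore at most $(1+w_j^4K_{j-1})^{p_j}\le K_j$. Moreover,
$$\frac{\log K_j}{\log w_j}=5p_j+\frac{\log K_{j-1}}{\log w_{j-1}},\qquad\text{so}\qquad\log K_k\le2c\cdot5\sum_jp_j\le20kc^{1+1/k}.$$

Finally, all inner families are subfamilies of $\mathcal R$, and all tables consist of pairs of $\mathcal R$. Reading any other pair makes every level return. For $\mathcal R_\Pi$, this applies to pairs in narrow layers and to the terminal pair. Before such a pair is read, the pairs of a $\pi$-trajectory form a pattern in $\mathcal R_\Pi$, so the outermost call cannot return. ∎

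**The Ideal Procedure.** In the *ideal* version of Algorithm 2, jumps always succeed and every entry has an infinite sequence of trials. For a given parser, let $P_x^\pi$ be the law of its run on a $\pi$-trajectory from $x$.

**Lemma 11** (Exactness). *Start the ideal $\mathsf{Replay}_j(\mathcal R,\gamma)$ at $x$. For each $\pi$, the subprobability law of the run given to $\pi$ is the restriction of $P^\pi_x$ to runs with code $\gamma$. The ideal $\mathsf{Simulate}$ gives each $\pi\in\Pi$ a trajectory with its true law.*

*Proof.* At level 0, the walk uses $\pi$'s actions until $\pi$'s run ends. This proves the base case.

Assume the claim at level $j-1$. Every run has exactly one code. A trial therefore accepts $\pi$ with probability $1/K_{j-1}$, whatever state and reward the jump produces. Conditioned on acceptance, it has the true law of an excursion from that entry. The kept run has the same law.

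Kept runs at different entries are independent. A chain never repeats an entry, because layers increase. So the chain has the law of the phase on a $\pi$-trajectory from the saved state.

Step 4 is independent of these trials. For chains arriving at $e$, it supplies a fresh excursion restricted to code $\gamma'$. The rejection tests impose exactly the remaining conditions that $\gamma$ places on this phase. Stopping the final walk at an exit does not alter the runs ending there.

If another phase follows, all surviving policies have the same returned pattern, and hence the same updated $\sigma$ and $T$. The current state is a fresh successor of their common last pair. Multiplying the conditional laws of the phases proves the first claim. The second follows from the same chain argument and Lemma 6. ∎

**Lemma 12** (Implementation). *For every distribution $\rho$ on $\Pi$, $\mathsf{Simulate}$ can be implemented with $k$ checkpoints and $K_k^{O(1)}H^4/\varepsilon^2$ samples as follows. The implementation declares some policies lost, with*
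$$\mathbb E_{\pi\sim\rho}\Pr[\pi\text{ is lost}]\le\varepsilon/16.$$
*It can be coupled with the ideal procedure so that every policy not lost receives its ideal trajectory.*

*Proof.* We first count jumps when only $\Lambda K_{j-1}$ trials are run at each entry. Let $W_j-1$ be the maximum number of jumps in a level-$j$ call. Then $W_0=1$ and
$$W_j\le1+p_j(w_j^3\Lambda K_{j-1}+1)W_{j-1}\le\Lambda K_jW_{j-1}.$$
Since $K_j\ge K_{j-1}^2$, we get $W_k\le\Lambda^kK_k^2$. By Lemma 4, $\mathsf{Simulate}$ makes at most $W=B\Lambda^{k+1}$ jumps, where $B=2HC^2K_k^3$.

Set $X=32B/\varepsilon$ and $\Lambda=\lceil4\ln X\rceil$. Using $\ln X\le2(k+1)X^{1/(2k+2)}$ and $K_k\ge2^{10\cdot2^k}$, we have
$$\Lambda^{k+1}\le(10(k+1))^{k+1}\sqrt X\le K_k\sqrt X.$$
As $C\le K_k$, it follows that
$$We^{-\Lambda}\le X^3X^{-4}\le\varepsilon/32,\qquad W^2\le K_k^{O(1)}H^3/\varepsilon.\tag{3}$$

*Jumps.* To jump to $(z,a)$, make up to $m=\lceil32W/\varepsilon\rceil$ attempts. Each attempt jumps to $\star$ and runs a fresh policy drawn from $\rho$ until the layer of $z$. On hitting $z$, play $a$. By the Markov property, a successful jump has the ideal law. If all attempts fail, abandon the trial or call containing the jump.

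Every level-0 walk directly follows a jump. The total cost is therefore $O(WmH)$, which gives the claimed bound by (3).

*Coupling.* Declare $\pi$ lost if, in any phase, its chain arrives at an entry for which either a jump of that phase failed or every trial rejected $\pi$. The learner can observe both events.

Couple the procedures by independently marking each ideal jump with its real failure probability. Until $\pi$ is lost, its real and ideal chains and outputs agree. Indeed, a failed trial jump concerns an entry its chain does not use. A failed jump in step 4 concerns a call that rejects $\pi$ in the ideal procedure too. At every entry its chain uses, the first accepting trial is among those performed. Thus it suffices to bound the two loss events for ideal chains.

*Loss probability.* All $\Lambda K_{j-1}$ trials at a given entry reject $\pi$ with probability at most $e^{-\Lambda}$.

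Now condition on the start of a phase and fix one of its jumps to $(z,a)$. Let $q^\pi$ be the probability that $\pi$, run from $\star$, visits $z$. Put $q=\mathbb E_{\pi\sim\rho}q^\pi$. The ideal chain of $\pi$ arrives at this entry with probability at most $q^\pi$. Independently, the jump is marked with probability $(1-q)^m$. Averaged over $\pi\sim\rho$, both events occur with probability at most $q(1-q)^m\le1/m$.

Summing over entries and jumps bounds the average loss probability by $We^{-\Lambda}+W/m\le\varepsilon/16$. ∎

**Putting It Together.** We proceed in rounds. Let $\rho$ be uniform on the policies that do not yet have an estimate. Run the procedure of Lemma 12 independently $O(\varepsilon^{-2}\log(2|\Pi|/\delta))$ times. If a policy is lost in at most an $\varepsilon/4$ fraction of these repetitions, fix its estimate to be its average return, counting lost repetitions as zero.

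By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$ throughout the first $1+\lfloor\log|\Pi|\rfloor$ rounds. For every policy, both its loss frequency and its average ideal return are within $\varepsilon/8$ of their expectations.

On this event, Lemma 11 shows that every fixed estimate has error at most $\varepsilon/8+\varepsilon/4<\varepsilon/2$. By Lemma 12 and Markov's inequality, at least half of the remaining policies have loss probability at most $\varepsilon/8$. All of these receive estimates in the current round, so every policy is finished within the stated number of rounds.

Stop after that many rounds and return the policy with the largest estimate. On the event above it is $\varepsilon$-optimal. Lemmas 6 and 12 bound the total number of samples by
$$2^{O(kc^{1+1/k})}\cdot\frac{H^4}{\varepsilon^4}\log^2\frac{2|\Pi|}{\delta}.\qquad∎$$

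## 7 Bibliographical Remarks

**Spanning Capacity.** The capacity, its analysis through the trajectory trees of [KMN99], and the first online separation are due to [JLR+23]; see [Li25, Chapters 4–5]. The closest subsequent work is [LLS+26], which treats online interaction. We borrow from it the separate handling of narrow layers and the embedding of trees with distinct test states (Lemma 4). Letting each policy select an address, to obtain a constant value gap, also comes from that work. Lemmas 7 and 8 adapt the block-free construction of [JLR+23].

**Algorithmic Ideas.** Joining sampled excursions at exceptional states underlies the sunflower algorithm of [JLR+23] and Segment Cover [LLS+26]. Our tables differ in being nested and dependent on the trajectory read so far. The grafting in Lemma 5 is a greedy packing argument in the style of [ER60]. Default actions are reminiscent of Littlestone's standard optimal algorithm [Lit88].

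**Simulator Access.** Local simulators with unrestricted revisits are studied in [YHA+22, MFR24, KLS25]. Rewinding in partially observable Markov chains is studied in [ABGS26], also without a limit on stored states. Bounded checkpoint storage is classical in pebbling [PH70] and reverse-mode differentiation [Gri92], and Lemma 9 follows the usual pebbling induction. In those settings a discarded state can be recomputed. A stochastic simulator may never produce it again.
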